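# Causal Direction in Bijective Causal Models Can Be Identifiable but Not Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of multi-domain causal discovery under bijective generation mechanisms (BGM). Jalaldoust, Salehkaleybar and Kiyavash gave a sound test for this setting and left its completeness, and the necessary faithfulness assumptions, open. We show that for vector-valued variables no test is both sound and complete. We construct a class of smooth positive densities, each admitting a BGM in exactly one direction, on which no measurable rule finds that direction, even when it is given the exact densities. Hence there is no consistent estimator, and no measurable condition is necessary and sufficient for identifiability. The failure occurs for smooth mechanisms on Euclidean space with three domains that differ by Gaussian mean shifts. For continuously differentiable mechanisms it occurs with two domains and two-dimensional variables, and neither number can be lowered.

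## 1. Introduction

Causal discovery is usually carried out in two steps. One first finds assumptions under which the distribution of the data determines the causal diagram, such as non-Gaussian noise (Shimizu et al., 2006) or nonlinear additive noise (Hoyer et al., 2009). One then turns this identifiability result into a criterion that can be evaluated on the distribution and estimated from samples. We show that in a recently proposed model class the second step can be impossible.

Bijective generation mechanisms were introduced by Nasr-Esfahany et al. (2023). Jalaldoust et al. (2025) used them for discovery from several domains: $Y=f(X,E)$, the function $f$ is shared by all domains, each $f(x,\cdot)$ is a diffeomorphism, and the noise distributions may vary. They derived an independence relation that the causal direction must satisfy. They conjectured that the statistic behind it is a complete invariant, and they left open which faithfulness assumptions are necessary. For scalar variables, Montagna (2026) and Montagna and Locatello (2026) have since proved identifiability from three domains under sufficient variability conditions.

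The closest negative results concern sampling. Robins et al. (2003) ruled out uniform consistency in causal inference, and Shah and Peters (2020) ruled out non-trivial valid tests of conditional independence. Boeken et al. (2026), extending Dembo and Peres (1994), ruled out consistent finite-precision tests of it. These obstacles disappear when continuous densities are known exactly, since conditional independence is then an identity to be checked at countably many points. Ours does not. It is closer to the anti-classification theorems for dynamical systems (Foreman et al., 2011; Foreman and Gorodetski, 2022) and for compact subsets of the Cantor set (Camerlo and Gao, 2001). We borrow their strategy of coding ill-foundedness. The additional difficulty here is to control both families of conditionals of one positive density separately, on a fixed space.

### Contribution

We give two constructions in which the causal direction is identifiable but is not a measurable function of the densities. The first does not depend on the regularity required of mechanisms (Theorem 1). The second has the smallest possible dimension and number of domains (Theorem 2). They rule out every complete test, every weakest faithfulness assumption, and every repair of the conjecture by another measurable statistic. We also give conditions under which the direction can be recovered.

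Section 2 fixes the definitions, Section 3 states the impossibility results, and Section 4 gives the positive results. All proofs are in the Appendix.

## 2. Preliminaries

The spaces $\mathcal X$ and $\mathcal Y$ have the form $F\times\mathbb R^d$ or $F\times\mathbb T^d$, where $F$ is finite, $\mathbb T=\mathbb R/\mathbb Z$, and $d\ge0$ is the dimension. Densities refer to the uniform distribution on $F$ times Lebesgue measure. We write $\gamma$ for the standard Gaussian measure, or its density, in any dimension. Smooth means $C^\infty$.

**Definition 1.** A *model* is a tuple $p=(p^1,\dots,p^m)$ of positive continuous densities on $\mathcal X\times\mathcal Y$ with continuous marginals, one for each domain. We denote the tuple of conditional laws of $Y$ given $X=x$ by $\tilde Y_x$.

**Definition 2.** Two tuples of laws are *similar* if a single diffeomorphism (a differentiable bijection with differentiable inverse) carries the first to the second in every domain. The direction $X\to Y$ is *valid* if all $\tilde Y_x$ are similar, and likewise for $Y\to X$. A model is *identifiable* if exactly one direction is valid.

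By Proposition 1 of Jalaldoust et al. (2025), validity is equivalent to the existence of a BGM. Their *$\Gamma$-test* normalizes the vector $(p^i(Y|X))_{i\le m}$ to have sum one, and accepts $X\to Y$ if the result is independent of $X$ in every domain.

If a homeomorphism $g$ carries positive continuous densities $(p^i)$ to positive continuous densities $(q^i)$, then

$$\frac{q^i}{q^1}\circ g=\frac{p^i}{p^1}.\tag{1}$$

Indeed, both sides are continuous versions of the same Radon–Nikodym derivative.

**Definition 3.** Equip the set of models with the $\sigma$-algebra generated by the evaluations $p\mapsto p^i(x,y)$. A *rule* is a measurable function of the model.

In words, a rule has exact access to the densities and no limit on its running time. Since $p^i(x,y)$ is jointly measurable in $(p,x,y)$, anything obtained by countably many evaluations, integrations, comparisons and limits is a rule.

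Let $\mathrm{LO}\subset\{0,1\}^{\mathbb N\times\mathbb N}$ be the compact space of linear orders on $\mathbb N$. An order is *ill-founded* if it has an infinite decreasing sequence, and is a *well-order* otherwise. Besides textbook topology, we use four classical results.

- **(F1)** Every co-analytic subset of the Cantor space is the preimage of the set of well-orders under a continuous map into $\mathrm{LO}$. The set of well-orders is not Borel (Lusin–Sierpiński; Kechris, 1995, §27.C).
- **(F2)** There are two disjoint co-analytic subsets of the Cantor space that no Borel set separates (Novikov; Kechris, 1995, §35.A).
- **(F3)** If $M$ is a contractible open smooth 5-manifold, then $M\times\mathbb R$ is smoothly diffeomorphic to $\mathbb R^6$ (Stallings, 1962).
- **(F4)** Any two smooth positive probability densities on a connected oriented manifold without boundary are related by a smooth diffeomorphism (Moser, 1965; Greene and Shiohama, 1979).

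## 3. Impossibility Result

### 3.1 Encoding Orders in Causal Directions

**Definition 4.** An *encoding* is a family of models $p_{L,L'}$, depending measurably on $(L,L')\in\mathrm{LO}^2$, such that

$$X\to Y\text{ is valid}\iff L\text{ is ill-founded},\qquad Y\to X\text{ is valid}\iff L'\text{ is ill-founded}.$$

**Proposition 1.** *Every encoding has the following properties.*

*(a) Every rule returns the wrong direction for some identifiable member.*

*(b) For every sequence of possibly randomized estimators using $n$ i.i.d. samples per domain, some identifiable member has $\liminf_n\mathbb P(\text{correct direction})\le 1/2$.*

*(c) Among the members in which $X\to Y$ is valid, no measurable set of models contains exactly the identifiable ones.*

In (a) and (b), the learner is promised that exactly one direction is valid. Making one direction hard to check would therefore not suffice, because the learner could check the other.

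### 3.2 Euclidean Case

Our main result is the following.

**Theorem 1.** *Let $\mathcal X=\mathcal Y=\mathbb R^8$ and $m\ge3$. No rule returns the causal direction of every identifiable model with smooth densities, and no estimator is consistent on all these models. More precisely, there is an encoding with smooth densities in which:*

1. *every valid direction has a mechanism whose fixed-cause functionals $f(x,\cdot)$ are smooth diffeomorphisms;*
2. *every invalid direction remains invalid if homeomorphisms are allowed in Definition 2;*
3. *the $\Gamma$-test accepts both directions.*

The models have a short description. Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^7$. In domain $i$, let $(N,N')\sim\mathcal N(\mu^i,I_2)$ be independent of them. Here $\mu^1=(0,0)$, $\mu^2=(1,0)$, $\mu^3=(0,1)$, and any further means are arbitrary. Set

$$X=\big(Z,\ \phi_{Z_1}(Z')+N\big),\qquad Y=\big(Z',\ \phi'_{Z'_1}(Z)+N'\big).\tag{2}$$

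Each $\phi_a:\mathbb R^7\to\mathbb R$ is the projection in a splitting $\mathbb R^7\cong W\times\mathbb R$. The manifold $W$ depends on $L$ and on the sign of $a$, and $\phi'$ is built in the same way from $L'$. The mean shifts force any mechanism for $X\to Y$ to match the two manifolds attached to $L$, and they force nothing else.

**Remark 1.** The mechanisms in Theorem 1 are jointly smooth except across one hyperplane of cause values. Appending an independent fair sign to each variable, and using these signs in place of the subscripts $Z_1,Z_1'$ in (2), gives a mixed-type encoding with jointly smooth mechanisms.

### 3.3 Two-Dimensional Case

**Theorem 2.** *Let $\mathcal X=\mathcal Y=\{0,1\}\times\mathbb T^2$ and $m=2$. There is an encoding with smooth densities taking values in $[1/2,3/2]$. Every valid direction has a jointly $C^1$ mechanism, and the $\Gamma$-test accepts both directions.*

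In words, the failure already occurs with two domains when each variable consists of one bit and two angles.

### 3.4 Tests, Faithfulness and Invariants

Proposition 1(c) gives the following.

**Corollary 1.** *In the setting of either theorem, no rule rejects a direction exactly when it is invalid. No measurable condition on the densities is necessary and sufficient for identifiability.*

Thus every measurable faithfulness assumption that guarantees identifiability excludes some identifiable models.

Jalaldoust et al. (2025) conjectured, in a footnote following their Proposition 2, that two tuples are similar whenever their normalized density vectors $\Psi$ have the same law in each domain. This fails for $\Psi$, and no measurable statistic can take its place.

**Corollary 2.** *There is no measurable map $\Theta$ from pairs of smooth positive densities on $\mathbb R^2$ to a standard Borel space such that two pairs are similar exactly when they have the same value of $\Theta$.*

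## 4. Algorithm

### 4.1 Scalar and Discrete Case

**Proposition 2.** *If $\mathcal Y$ has dimension at most one, a rule decides whether $X\to Y$ is valid. Hence, if either variable has dimension at most one, a rule returns the direction of every identifiable model. For $m=1$, the same holds in every dimension for models with smooth densities.*

The dimension and the number of domains in Theorem 2 are therefore optimal.

### 4.2 Inference Under a Hölder Bound

Let $\mathcal X$ and $\mathcal Y$ be compact. Let $\mathcal K_k^{\to}$ consist of the models with the following two properties:

- The densities are $k$-Lipschitz and at least $1/k$.
- Any two $\tilde Y_x$ are related by a diffeomorphism $g$ such that $Dg$ and $D(g^{-1})$ have $(1/k)$-Hölder norm at most $k$.

Define $\mathcal K_k^{\leftarrow}$ symmetrically. Fix a sequence $(\varphi_j)$ dense in the unit ball of $C(\mathcal X\times\mathcal Y)$, and put

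$$d(P,Q)=\sum_{i\le m}\sum_{j\ge1}2^{-j}\Big|\int\varphi_j\,d(P^i-Q^i)\Big|.$$

Following Dembo and Peres (1994), scan $\mathcal K_1^{\to},\mathcal K_1^{\leftarrow},\mathcal K_2^{\to},\dots$ and return the arrow of the first set within distance $n^{-1/4}$ of the empirical laws. If there is none, return $\to$.

**Proposition 3.** *This estimator is consistent for every identifiable model with Lipschitz densities whose true fixed-cause functionals and their inverses are bounded in $C^{1,\epsilon}$ for some $\epsilon>0$. Neither $\epsilon$ nor the bounds need to be known.*

So $C^1$ in Theorem 2 cannot be raised to any $C^{1,\epsilon}$. By Theorem 1 and Remark 1, local smoothness gives no such guarantee on non-compact spaces.

### 4.3 Limitations

Our results are worst-case statements, and they are compatible with identifiability under variability conditions. The procedures in this section locate the boundary of the impossibility and are not efficient. We do not know whether Theorem 1 holds with two domains or in dimension below eight.

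## 5. Conclusion

A complete test for bijective causal models exists when the effect is scalar or discrete. From dimension two and two domains on, the densities can determine the causal direction without any measurable rule being able to extract it. Discovery methods for vector-valued variables must therefore assume more than identifiability, for example a quantitative bound on the mechanism.

# Appendix

We first prove four lemmas. Lemmas 1–3 are used for Theorem 1, and Lemma 4 for Theorem 2. The first uses a standard absorption property of ill-founded orders, in the spirit of Harrison (1968).

**Lemma 1.** *To each $L\in\mathrm{LO}$ one can attach non-empty compact subsets $K_0\subset K_1$ of the middle-thirds Cantor set such that:*

*(a) for each closed interval $I$ and $r\in\{0,1\}$, the set $\{L:K_r\cap I\ne\emptyset\}$ is closed;*

*(b) if $L$ is ill-founded, there is an increasing bijection $K_0\to K_1$;*

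*(c) if $L$ is a well-order of type $\alpha$, the $(\alpha+1)$-st Cantor–Bendixson derivative of $K_0$ is empty and that of $K_1$ is not.*

*Proof.* For a linear order $J$, let $\omega^J$ be the set of finitely supported functions $J\to\{0,1,2,\dots\}$. Two functions are compared at the largest point where they differ. Let $L+1$ be $L$ with a new top element. Then $M_0=\omega^L$ is an initial segment of $M_1=\omega^{L+1}$. The underlying sets do not depend on $L$. Enumerate that of $M_1$ as $s_1,s_2,\dots$, and put

$$K_r=\Big\{\sum_{j:\,s_j\in S}2\cdot3^{-j}\ :\ S\text{ is an initial segment of }M_r\Big\}.$$

The sum is strictly increasing in $S$. The pairs $(L,S)$ with $S$ an initial segment form a compact set, so $K_r$ is compact and (a) holds.

For (b), write $L=I+J$, where $I$ is the largest well-ordered initial segment. Then $J$ is non-empty and has no least element. The order $\omega^J$ is countable, with a least element and no greatest one. It is also dense: if $s<t$ and $j$ is the largest point where they differ, adding $1$ to $s$ at a point below $j$ gives an element between them. The same holds for $\omega^{J+1}$, so by Cantor's theorem both are isomorphic to $\mathbb Q\cap[0,1)$. Replacing every point of these two orders by a copy of $\omega^I$ gives $M_0$ and $M_1$. Hence $M_0\cong M_1$, which proves (b).

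For (c), $M_r$ has order type $\omega^{\alpha+r}$, so $K_r$ has type $\omega^{\alpha+r}+1$. A compact subset of $\mathbb R$ carries its order topology. Hence the $(\alpha+r)$-th derivative of $K_r$ is a single point. ∎

The set $\Delta$ in the next lemma comes from a construction of Newman (1948).

**Lemma 2.** *There is a closed null set $\Delta\subset\mathbb R^5$ with contractible complement such that the open sets $W_r=\mathbb R^6\setminus(K_r\times\Delta)$ are connected and satisfy:*

*(a) if $L$ is ill-founded, there is a smooth $\gamma$-preserving diffeomorphism $H:W_0\to W_1$;*

*(b) if $L$ is a well-order, $W_0$ and $W_1$ are not homeomorphic.*

*Proof.* The binary icosahedral group $G=\langle s,t\mid s^3=t^5=(st)^2\rangle$ is perfect and has order 120. Its presentation complex has $H_1=0$ and Euler characteristic $1$, so it is acyclic. Triangulate it and embed it, linearly on simplices, in a chart of $S^5$. Call the image $P$.

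The complement $S^5\setminus P$ is simply connected by general position and acyclic by Alexander duality, so it is contractible. Choose $*\in P$, identify $S^5\setminus\{*\}$ with $\mathbb R^5$, and let $\Delta=P\setminus\{*\}$. Each $W_r$ is connected because $\mathbb R\times\Delta$ has codimension three.

(a) Extend the bijection of Lemma 1(b) to an increasing homeomorphism $h$ of $\mathbb R$ that is affine on each component of $\mathbb R\setminus K_0$. Let $\rho\ge0$ be smooth on $\mathbb R^5$ with zero set $\Delta$. Let $\kappa$ be an even smooth probability density supported in $[-1,1]$. Consider

$$(u,w)\longmapsto\Big(\int h\big(u+\rho(w)t\big)\kappa(t)\,dt,\ w\Big).$$

This map is a bijection of each line $\mathbb R\times\{w\}$, and it sends $K_0\times\Delta$ onto $K_1\times\Delta$.

Where $\rho>0$, its first coordinate is a mollification of $h$, so it is smooth with positive $u$-derivative. Near a point with $w\in\Delta$ and $u\notin K_0$, the first coordinate equals $h(u)$, since $h$ is affine there and $\kappa$ is even. The map is therefore a smooth diffeomorphism $W_0\to W_1$. Both sets have full Gaussian measure, so (F4) corrects it to a $\gamma$-preserving one.

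(b) For a manifold $U$, let $\mathcal T(U)$ be the discrete set of free homotopy classes of loops that have a null-homotopic positive power. The topological space

$$\mathcal T_\infty(W)=\varprojlim_{Q\subset W\text{ compact}}\mathcal T(W\setminus Q)$$

is a homeomorphism invariant of $W$. We compute it for $W=W_r$, writing $K=K_r$.

We have $W=(\mathbb R\times S^5)\setminus\Sigma$, where $\Sigma=(K\times P)\cup(\mathbb R\times\{*\})$. Let $J_j$ be the open $1/j$-neighborhood of $K$, a finite union of intervals. Let $P_j$ be a decreasing basis of open regular neighborhoods of $P$, and let $B_j\subset P_j$ be open balls decreasing to $*$. Put

$$U_j=(J_j\times P_j)\ \cup\ (\mathbb R\times B_j)\ \cup\ \big(\{|u|>j+2\}\times S^5\big).$$

The complements of the $U_j$ are increasing compact subsets of $W$, and every compact subset of $W$ lies in one of them. So $\mathcal T_\infty(W)=\varprojlim_j\mathcal T(U_j\setminus\Sigma)$.

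The closed set $\Sigma$ lies in the three-dimensional polyhedron $\mathbb R\times P$. In a six-dimensional manifold, paths and their homotopies can be pushed off this polyhedron. Thus $U_j\setminus\Sigma$ is connected, and its inclusion in $U_j$ is an isomorphism on $\pi_1$.

The union of the last two pieces of $U_j$ is simply connected. For each component $I$ of $J_j$, it meets $I\times P_j$ in the contractible set $I\times B_j$. By van Kampen's theorem, $\pi_1(U_j)$ is a free product of copies of $G$, one for each $I$.

In a free product, every non-trivial element of finite order is conjugate into exactly one factor. Two elements of a factor are conjugate in the product only if they are conjugate in that factor. Writing $C$ for the finite, non-empty set of non-trivial conjugacy classes of $G$, we obtain

$$\mathcal T(U_j\setminus\Sigma)=\{1\}\sqcup\big(\pi_0(J_j)\times C\big).$$

In $U_j$, the class $(I,c)$ is represented by a loop of class $c$ in $\{u\}\times P$, for any $u\in I$. Hence the bonding map sends $(I,c)$ to $(I',c)$, where $I'\supset I$. Since $K$ is compact and totally disconnected, $\varprojlim\pi_0(J_j)\cong K$. Therefore

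$$\mathcal T_\infty(W_r)\cong\{1\}\sqcup(K_r\times C).$$

By Lemma 1(c), these two spaces are not homeomorphic. ∎

The next lemma combines the disc theorem of Palais (1960) with the flow of Moser (1965).

**Lemma 3.** *Let $O=(\mathbb R^5\setminus\Delta)\times\mathbb R$. There is a smooth map $(\sigma,z)\mapsto e_\sigma(z)$ on $[0,\infty)\times\mathbb R^6$ such that each $e_\sigma$ is a $\gamma$-preserving diffeomorphism onto its image. The image is $O$ for $\sigma=0$ and $\mathbb R^6$ for $\sigma>0$.*

*Proof.* By (F3) and (F4), there is a smooth $\gamma$-preserving diffeomorphism $e_0:\mathbb R^6\to O$. After precomposing with a reflection if necessary, it preserves orientation. Choose a smooth path of invertible matrices $A_t$ from $De_0(0)^{-1}$ to the identity. Then

$$j_t(z)=t\,e_0(0)+A_t\,\frac{e_0(tz)-e_0(0)}{t},\qquad 0<t\le1,$$

extends to a smooth family of open embeddings with $j_0=\mathrm{id}$ and $j_1=e_0$.

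Let $\zeta$ be smooth, compactly supported, and equal to $1$ on the unit ball. For $\sigma>0$, define a time-dependent vector field to be $\zeta(\sigma z)\,\partial_tj_t(z)$ at the point $j_t(z)$, and zero outside the image of $j_t$. It is smooth and compactly supported, locally uniformly in $\sigma$. Its time-one map $c_\sigma$ is a compactly supported diffeomorphism of $\mathbb R^6$, smooth in $\sigma$, that equals $e_0$ on $|z|\le1/\sigma$.

Let $\rho_\sigma$ be the pullback of the density $\gamma$ under $c_\sigma$. Then $\gamma-\rho_\sigma$ has integral zero and compact support in $\{|z|\ge1/\sigma\}$. For $\sigma$ near a given $\sigma_0$, this support lies in a fixed compact subset of a connected shell $\{2/(3\sigma_0)<|z|<R\}$.

The compactly supported Poincaré lemma gives fields $v_\sigma$, supported in this shell and smooth in $\sigma$, with $\operatorname{div}v_\sigma=\gamma-\rho_\sigma$. A partition of unity in $\sigma$ glues them into a smooth family for all $\sigma>0$, with $v_\sigma=0$ on $|z|\le1/(2\sigma)$.

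By the continuity equation, the time-one map $d_\sigma$ of the field $v_\sigma/((1-t)\gamma+t\rho_\sigma)$ carries $\gamma$ to $\rho_\sigma$. So $e_\sigma=c_\sigma\circ d_\sigma$ preserves $\gamma$. It equals $e_0$ on $|z|\le1/(2\sigma)$, which gives smoothness at $\sigma=0$. ∎

The last lemma codes a tree by parity equations, an idea related to the coset trees of Solecki (1995). We write $\|x\|$ for the distance from $x$ to $\mathbb Z$.

**Lemma 4.** *To each $L\in\mathrm{LO}$ one can attach triples $(q_j,\beta_j,t_j)_{j\ge1}$, each depending continuously on $L$. Here $q_j,t_j$ are positive integers, $\beta_j\in\{0,1/2\}$, and the numbers $v_j=t_j/q_j$ satisfy $v_1=1/8$ and $v_{j+1}\le v_j/2$. Moreover:*

*(a) if $L$ is ill-founded, there is $\tau\in\mathbb R$ with $\|q_j\tau-\beta_j\|/t_j\to0$;*

*(b) if $\|q_j\tau+\lambda t_j-\beta_j\|/t_j\to0$ for some $\tau,\lambda\in\mathbb R$, then $L$ is ill-founded.*

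*Proof.* Let $T$ be the tree of finite binary strings in which the positions of the ones, read from left to right, decrease in $L$. Then $L$ is ill-founded exactly when $T$ has a branch with infinitely many ones. Note that $s\in T$ implies $s0\in T$.

Enumerate all pairs $(k,s)$, with $k\ge1$ and $s$ a binary string, by $n=1,2,\dots$. Do this independently of $L$, with $(k,s0)$ after both $(k,s)$ and $(k,s1)$. Let $c(n)$ be $k$ plus the number of ones in $s$. For unknowns $w_n\in\{0,1\}$, consider the equations

$$w_{k,\emptyset}\equiv1,\qquad w_{k,s0}+w_{k,s}+\mathbf 1[s1\in T]\,w_{k,s1}\equiv0\pmod 2.\tag{3}$$

Call $w$ *sparse* if $w_n/c(n)\to0$.

*Claim: if $L$ is ill-founded, then (3) has a sparse solution.* Take a branch with infinitely many ones, and let $w_{k,s}=1$ exactly when $s$ lies on it. This solves (3), and only finitely many such pairs have $c(n)$ below any given bound.

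*Claim: if a sparse $w$ satisfies all but finitely many equations of (3), then $L$ is ill-founded.* Choose $k$ for which all the equations hold. The root has value $1$, and every $s\in T$ with value $1$ has a child in $T$ with value $1$. This gives a branch. Sparsity forces $c(n)\to\infty$ along it, so it has infinitely many ones.

Put $Q_0=2$ and $Q_n=32\,n\,c(n)\,Q_{n-1}$. Define

$$(R_n,b_n)=\begin{cases}(Q_n,\ 1/2)&\text{if }n=(k,\emptyset),\\ (Q_n+Q_{k,s}+\mathbf 1[s1\in T]\,Q_{k,s1},\ 0)&\text{if }n=(k,s0),\\ (2Q_n,\ 0)&\text{if }n=(k,s1).\end{cases}$$

Then $Q_n\le R_n\le2Q_n$. For $n=1,2,\dots$, list the four triples

$$(Q_n,\,0,\,8c(n)),\qquad(R_n,\,b_n,\,4),\qquad(2Q_n,\,0,\,2),\qquad(2Q_n,\,0,\,1).$$

Their ratios $t_j/q_j$ are $8c(n)/Q_n=1/(4nQ_{n-1})$, then $4/R_n$, $1/Q_n$ and $1/(2Q_n)$. This gives the bounds on $v_j$. Each triple depends on finitely many comparisons in $L$.

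(a) Take a sparse solution $w$, and let $\tau=\sum_nw_n/(2Q_n)$. The ratios $Q_n/Q_{n-1}$ are even integers, so

$$Q_n\tau\equiv w_n/2+\delta_n\pmod1,\qquad 0\le\delta_n\le Q_n/Q_{n+1}\to0.$$

This settles the third and fourth triples, and sparsity settles the first. For the second, (3) shows that $R_n\tau-b_n$ is congruent to a sum of at most three of the $\delta$'s. Each index occurs in at most three of the $R_n$, so this sum tends to zero.

(b) The third and fourth triples give $\|2Q_n\tau+2\lambda\|\to0$ and $\|2Q_n\tau+\lambda\|\to0$. Hence $\lambda$ is an integer, and every term $\lambda t_j$ can be dropped. Since $\|2Q_n\tau\|\to0$, there are $w_n\in\{0,1\}$ with $\|Q_n\tau-w_n/2\|\to0$. The first triples show that $w$ is sparse. The second triples show that it satisfies all but finitely many equations of (3), because a violated equation leaves $\|R_n\tau-b_n\|=1/2-o(1)$. The second claim now applies. ∎

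### Proof of Proposition 1

(a) Let $A$ and $A'$ be the sets of (F2). By (F1), there are continuous maps $z\mapsto L(z)$ and $z\mapsto L'(z)$ that give well-orders exactly on $A$ and on $A'$, respectively. In the model $p_{L(z),L'(z)}$, only $Y\to X$ is valid when $z\in A$, and only $X\to Y$ is valid when $z\in A'$. For a correct rule, the set of $z$ at which it returns $X\to Y$ would be a Borel set separating $A'$ from $A$. This contradicts (F2).

(b) The probability $r_n(p)$ that the $n$-th estimator returns $X\to Y$ is an integral against products of the densities, so it is measurable in $p$. If (b) failed, the rule that returns $X\to Y$ exactly when $\liminf_nr_n(p)>1/2$ would contradict (a).

(c) Fix an ill-founded $L$. The preimage of such a set under $L'\mapsto p_{L,L'}$ would be the set of well-orders, which is not Borel. ∎

### Proof of Theorem 1

For each bounded open interval $I$ with rational endpoints, fix a smooth $\chi_I\ge0$ that is positive exactly on $I$. Scale these functions so that the sum of their $C^k$ norms is finite for every $k$. Let $\sigma_r$ be the sum of the $\chi_I$ with $\bar I\cap K_r=\emptyset$. It is smooth with zero set $K_r$, and its values are Borel in $L$ by Lemma 1(a).

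Let $\theta\ge0$ be smooth and positive exactly on $(0,\infty)$. Put $r(a)=0$ for $a>0$ and $r(a)=1$ otherwise. Since $K_0\subset K_1$, the function $\sigma_1+\theta(a)\sigma_0$ has zero set $K_{r(a)}$. Define

$$\iota_a(u,w)=\big(u,\ e_{\sigma_1(u)+\theta(a)\sigma_0(u)}(w)\big),\qquad(u,w)\in\mathbb R\times\mathbb R^6.$$

By Lemma 3, this map is smooth in $(a,u,w)$ and is a bijection $\mathbb R^7\to W_{r(a)}\times\mathbb R$. Its Jacobian is block triangular and invertible, so it is a diffeomorphism. It preserves $\gamma$ by Fubini's theorem. Write $\iota_a=(\pi_a,\phi_a)$, where $\phi_a$ is the last coordinate, and define $\phi'_a$ from $L'$ in the same way.

With $x=(z,s)$ and $y=(z',s')$, the model (2) has densities

$$p^i(x,y)=\gamma(z)\,\gamma(z')\,\gamma\big(s-\phi_{z_1}(z')-\mu^i_1\big)\,\gamma\big(s'-\phi'_{z_1'}(z)-\mu^i_2\big).$$

They are positive and smooth, and their values are Borel in $(L,L')$. Both marginals are Gaussian, because each $\phi_a$ and $\phi_a'$ carries $\gamma$ to $\gamma$.

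For fixed $x$, put $r=r(z_1)$ and

$$\Lambda_x(z',s')=\big(\pi_{z_1}(z'),\ s-2\phi_{z_1}(z'),\ s'-\phi'_{z_1'}(z)\big).$$

This is a smooth diffeomorphism $\mathbb R^8\to W_r\times\mathbb R^2$. We use that $\iota_{z_1}$ preserves $\gamma$, together with the identity

$$v^2+(s-v-\mu)^2=\tfrac12(s-\mu)^2+\tfrac12(s-2v-\mu)^2$$

at $v=\phi_{z_1}(z')$. It follows that $\Lambda_x$ carries the conditional law of $Y$ given $X=x$ in domain $i$ to

$$\nu^i_r=\gamma|_{W_r}\otimes\mathcal N(\mu_1^i,2)\otimes\mathcal N(\mu_2^i,1).\tag{4}$$

*Claim: if $L$ is ill-founded, then $X\to Y$ is valid.* Take noise with law $\nu_0^i$ in domain $i$, and take $H$ from Lemma 2(a). Let $f(x,\cdot)=\Lambda_x^{-1}$ for $z_1>0$, and $f(x,\cdot)=\Lambda_x^{-1}\circ(H\times\mathrm{id})$ otherwise. By (4), these smooth diffeomorphisms produce the correct conditionals in every domain.

*Claim: if $L$ is a well-order, no homeomorphism relates a conditional with $z_1>0$ to one with $z_1\le0$.* Such a map would give a homeomorphism $W_0\times\mathbb R^2\to W_1\times\mathbb R^2$ carrying $\nu_0^i$ to $\nu^i_1$ for all $i$. Call the last two coordinates $(\xi,\eta)$. On both sides, the density ratios of domains 2 and 3 to domain 1 are $e^{\xi/2-1/4}$ and $e^{\eta-1/2}$. By (1), the homeomorphism preserves $(\xi,\eta)$. Its restriction to $\xi=\eta=0$ contradicts Lemma 2(b).

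The model is symmetric, so both claims also hold for $Y\to X$ and $L'$. We therefore have an encoding with properties 1 and 2. The conditional density ratios are fixed functions of $(\xi,\eta)$, whose law (4) does not depend on $x$. This gives property 3, and Proposition 1 completes the proof.

For Remark 1, let $\Lambda_x$ also record the sign appended to $Y$. This replaces the connected manifold $W_r$ by two equally weighted copies of it, and both claims still hold. The mechanism now switches only with the sign appended to $X$. ∎

### Proof of Theorem 2

Take the triples of Lemma 4. If the $j$-th triple is the $r$-th of group $n$, put $\varepsilon_j=2^{-Q_n-r}$. These numbers are distinct and do not depend on $L$. Let $\chi\ge0$ be smooth and positive exactly on $(3/4,5/4)$, with $\chi(1)=1$ and no critical point in that interval other than $1$. On $\mathbb T^2$, with $v\in[-1/2,1/2]$, define

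$$\ell_a(u,v)=\sum_j\varepsilon_j\,\chi(v/v_j)\cos2\pi(q_ju-a\beta_j),\qquad a\in\{0,1\}.$$

The $j$-th term is supported in the band $3v_j/4\le v\le5v_j/4$. These bands lie in $0<v<1/4$, and bands $j$ and $j+1$ are at least $v_j/8$ apart. The $k$-th derivatives of a term in group $n$ are $O(2^{-Q_n}Q_n^k)$, so $\ell_a$ is smooth.

Define $\ell'_b$ from $L'$ in the same way, and put $\ell_{ab}(u,v)=\ell_a(u,v)+\frac13\ell'_b(u,v+\frac12)$. The second summand vanishes for $|v|\le1/4$. For $x=(a,\xi)$ and $y=(b,\eta)$, let

$$p^1(x,y)=1,\qquad p^2(x,y)=1+\ell_{ab}(\eta-\xi).$$

These densities lie in $[1/2,3/2]$, have uniform marginals, and depend continuously on $(L,L')$. After a translation by $\xi$, the conditional $\tilde Y_x$ is the pair of densities $(1,\,1+\ell_{ab}(u,v))$ in the variable $(b,u,v)$.

*Claim: if $L$ is ill-founded, then $X\to Y$ is valid.* By Lemma 4(a), there are reals $u_j$ with $q_ju_j\equiv\beta_j\pmod1$ and $u_j-\tau=o(v_j)$. Let $h(v)$ equal $u_j$ on band $j$, equal $\tau$ on $[-1/8,0]$, and vanish for $|v|\ge1/4$. On each remaining interval, interpolate with a rescaled copy of one fixed smooth step function.

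Between bands $j$ and $j+1$, we have $|h'|=O(|u_j-u_{j+1}|/v_j)\to0$. Also $h(v)\to\tau$ as $v\downarrow0$. Hence $h$ is $C^1$. The shear $g(u,v)=(u+h(v),v)$ is an area-preserving $C^1$ diffeomorphism with $\ell_{1b}\circ g=\ell_{0b}$. Give the noise $(b,e)$ the densities $(1,\,1+\ell_{0b}(e))$. Then

$$f\big((0,\xi),(b,e)\big)=(b,\ \xi+e),\qquad f\big((1,\xi),(b,e)\big)=(b,\ \xi+g(e))$$

is a jointly $C^1$ mechanism.

*Claim: if $X\to Y$ is valid, then $L$ is ill-founded.* By (1), there is a diffeomorphism $g$ of $\{0,1\}\times\mathbb T^2$ that pulls the function $(b,u,v)\mapsto\ell_{1b}(u,v)$ back to $(b,u,v)\mapsto\ell_{0b}(u,v)$. It maps strict local maxima to strict local maxima with the same value.

The strict local maxima of $\ell_{ab}$ with value $\varepsilon_j$ are exactly the points $(u,v_j)$ with $q_ju\equiv a\beta_j\pmod1$. Those of the second summand have values $\varepsilon_k/3$, which are not powers of two. Hence $g$ sends $(0,0,v_j)$ to a point whose $u$-coordinate $u_j$ satisfies $q_ju_j\equiv\beta_j\pmod 1$.

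Differentiability of $g$ at $(0,0,0)$ gives $u_j=\tau+\lambda v_j+o(v_j)$ for some $\tau,\lambda$ and suitable lifts to $\mathbb R$. Multiplying by $q_j$ gives the hypothesis of Lemma 4(b), so $L$ is ill-founded.

For $Y\to X$, apply the change of variable $\xi\mapsto\eta-\xi$ and repeat both arguments with the second summand of $\ell_{ab}$. We therefore have an encoding.

Finally, changing $a$ or $b$ only translates the bands horizontally. So the conditional law of the density ratio in domain 1 does not depend on the conditioning value. Its law in domain 2 is obtained by weighting with the ratio itself, so the same holds there. Thus the $\Gamma$-test accepts both directions. ∎

### Proof of Corollary 2

On $\mathbb R^2\setminus\{0\}$, let $u$ be the polar angle divided by $2\pi$, and let $v=e^{-|y|^2/2}-1/2$. Under $\gamma$, the pair $(u,v)$ is uniform on $\mathbb T\times(-1/2,1/2)$. The functions $\ell_a$ and $h$ above vanish for $|v|\ge1/4$. So $A_a=(\gamma,(1+\ell_a)\gamma)$ is a pair of smooth positive densities on $\mathbb R^2$, and the shear extends across the origin.

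The two claims in the proof of Theorem 2 show that $A_0$ and $A_1$ are similar exactly when $L$ is ill-founded. The last paragraph of that proof shows that their statistics $\Psi$ always have the same laws. If $\Theta$ existed, the ill-founded orders would form the Borel set $\{L:\Theta(A_0)=\Theta(A_1)\}$, contradicting (F1). ∎

### Proof of Proposition 2

Suppose $\mathcal Y$ has dimension one. On each component, apply the distribution function of $p^1(\cdot|x)$ normalized to that component; on a circle, measure it from $0$. This is a $C^1$ diffeomorphism onto $F\times(0,1)$ or $F\times\mathbb T$. Let $\nu_x$ be the image of $\tilde Y_x$. It is measurable in $p$, and it is weakly continuous in $x$ by Scheffé's lemma.

The first law in $\nu_x$ is uniform on each component. A homeomorphism carrying $\nu_x$ to $\nu_{x'}$ must therefore permute the components and be an isometry on each. Such maps are diffeomorphisms and form a compact group, so lying in the same orbit is a weakly closed relation.

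Hence $X\to Y$ is valid exactly when $\nu_x$ and $\nu_{x'}$ lie in the same orbit for all $x,x'$ in a fixed countable dense set. This condition is measurable. In dimension zero, use $\nu_x=\tilde Y_x$ and the permutations of $F$. For an identifiable model, deciding one direction decides both.

For $m=1$ and smooth densities, (F4) shows that two conditionals are similar exactly when their component masses agree up to a permutation. The dimension-zero argument applies to these masses. ∎

### Proof of Proposition 3

Each $\mathcal K_k^{\to}$ is compact in the uniform norm, and hence for $d$. Indeed, by the Arzelà–Ascoli theorem, any sequence in it has a subsequence whose densities converge uniformly. For each pair $x,x'$, the relating maps and their inverses converge in $C^1$ along a further subsequence. The limits obey the same bounds and relate the limiting conditionals. The same holds for $\mathcal K_k^{\leftarrow}$.

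Suppose the true direction is $X\to Y$; the other case is symmetric. The maps $f(x',\cdot)\circ f(x,\cdot)^{-1}$ are bounded in $C^{1,\epsilon}$, so $p$ belongs to some set in the list. By identifiability, the first such set carries the true arrow. The finitely many earlier sets are compact and miss $p$, so they lie at positive distance from it.

The empirical laws $\hat P_n$ satisfy $\mathbb E\,d(\hat P_n,p)\le m/\sqrt n$. Thus $d(\hat P_n,p)\le n^{-1/4}$ with probability tending to one. On this event, for all large $n$, the estimator selects the first set containing $p$. ∎
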